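# A Uniform Switching Bound for Lipschitz Definable Systems and the Zeno Behavior of Conic Complementarity Systems with the GUS Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conic linear complementarity system couples a linear differential equation with a linear complementarity problem over a closed convex cone. Over the nonnegative orthant, the globally uniquely solvable (GUS) property of the involved matrix is known to exclude Zeno behavior, that is, infinitely many mode switches in finite time. We study this question over nonpolyhedral cones. Our main theorem is that a trajectory of an $L$-Lipschitz vector field, definable in an o-minimal structure, enters or leaves a given definable set at most $N(1+LT)$ times in time $T$. The constant $N$ is independent of the trajectory and uniform in definable families. Hence a system over a definable cone, such as a product of second-order, semidefinite, exponential and power cones, obeys this bound whenever its solution map is single-valued and Lipschitz. For a GUS matrix over a semialgebraic cone, the Lipschitz condition is also necessary if switching is to be finite for all systems and all semialgebraic partitions. For a GUS matrix over one second-order cone, all systems are free of Zeno behavior if and only if the two boundary inequalities in Yang and Yuan's characterization are strict.

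**Key words.** Second-order cone; Linear complementarity system; Globally uniquely solvable property; Zeno behavior; O-minimal structure

**AMS subject classifications.** 90C33, 34A38, 34C10, 03C64

## 1 Introduction

Given a closed convex cone $K\subset\mathbb R^n$ with dual cone $K^*$, a matrix $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem asks for a vector $u$ such that

$$LCP(M,K,q):\quad u\in K,\quad w=Mu+q\in K^*,\quad u^Tw=0. \tag{1.1}$$

The matrix $M$ has the globally uniquely solvable (GUS) property if (1.1) has exactly one solution $\Phi(q)$ for each $q$, see [6]. One use of this property is to eliminate $u$ from the linear complementarity system

$$\dot x=Ax+Bu,\quad w=Cx+Mu,\quad u\in K,\quad w\in K^*,\quad u^Tw=0, \tag{1.2}$$

where $x\in\mathbb R^m$. The system becomes $\dot x=Ax+B\Phi(Cx)$. As it evolves, it moves between *modes*. These are the zero patterns of $u$ and $w$ for $K=\mathbb R^n_+$, and their ranks for the semidefinite cone. A trajectory with infinitely many mode switches in finite time is called *Zeno*. Such a trajectory cannot be followed by treating one switch after another.

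For $K=\mathbb R^n_+$, the GUS matrices are the P-matrices, and each of them has the following properties:

(1) $\Phi$ is Lipschitz.

(2) The initial state determines the trajectory of (1.2).

(3) No trajectory is Zeno.

(4) The number of switches on a given time interval is bounded independently of the initial state.

Statement (3) is due to Shen and Pang [18]. For bounds of type (4), see Sussmann's work on piecewise analytic vector fields [19] and Shen [17]. Non-Zenoness has been extended to conewise linear systems [2], to strongly regular analytic complementarity systems and variational systems in Karush–Kuhn–Tucker form [14], and to a class of differential quasi-variational inequalities [7]. These works rest on finitely many vector fields that are analytic across the switching point. Such a description already fails at the vertex of the second-order cone

$$\mathcal K^n=\{(u_1,u_2)\in\mathbb R\times\mathbb R^{n-1}:\|u_2\|\le u_1\},$$

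since the projection of $q$ onto $\mathcal K^n$ involves $\|q_2\|$. We know of no earlier proof of (3) or (4) for general products of second-order or semidefinite cones, even when $M=I$.

Over $\mathcal K^n$, Yang and Yuan [20] characterized the GUS property by two eigenvector conditions together with the inequalities

$$\xi^TM\xi\ge0,\qquad \xi^TM^{-1}\xi\ge0\qquad\forall\,\xi\in bd(\mathcal K^n). \tag{1.3}$$

They also showed by an example that equality can occur at nonzero $\xi$. We shall see that this equality case is exactly where the static and the dynamic theories part. Our results are the following.

* **A general switching bound.** If $f$ is $L$-Lipschitz, and $f$ and a set $S$ are definable in an o-minimal structure, then a solution of $\dot x=f(x)$ enters or leaves $S$ at most $N(1+LT)$ times on $[0,T]$. One constant $N$ serves for all solutions, and for a whole definable family of pairs $(f,S)$ (Theorem 3.1). Neither analyticity nor transversality is assumed.
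* **General cones.** For a GUS matrix, (1) implies (2)–(4) over every definable cone and for every finite definable partition into modes (Theorem 3.2). Over a semialgebraic cone, if (1) fails, then some system has two trajectories with one initial state, and a state coordinate that changes sign infinitely often in finite time (Theorem 5.1).
* **The second-order cone.** For a GUS matrix over $\mathcal K^n$ with its usual modes, each of (1)–(4), required for all $A,B,C$, is equivalent to strictness in (1.3) for $\xi\neq0$ (Theorem 5.2). In particular, the matrix of [20, Example 4.1] admits Zeno trajectories.

The proof of the bound is a descent in dimension. Near a Lipschitz graph of any codimension, the displacement $y$ of a trajectory from the graph satisfies $\dot y=V(z)+O(\|y\|)$, where $z$ is the base point. The trajectory can oscillate in all normal directions only if the direction of $V(z)$ keeps changing. This forces it to meet a further Lipschitz graph many times, and after $m$ steps no dimension is left.

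Several ingredients come from elsewhere. The Lipschitz graphs are supplied by the decomposition theorem of Kurdyka and Parusiński [9, 10]. The descent is in the spirit of Khovanskii's use of Rolle's theorem [8], and the short-interval estimate adapts a classical nonoscillation argument for linear systems, see [12]. Related bounds are known for polynomial vector fields [13] and for the rotation of trajectories of Lipschitz fields [3].

Section 2 collects the tools. Section 3 proves the switching bound, and Section 4 constructs the counterexamples. Section 5 combines the two into equivalences, and Section 6 concludes.

## 2 Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\cdot\|_\infty$ for the maximum norm, and $\mathbb B^d$ for the closed unit ball of $\mathbb R^d$. The boundary and interior of $S$ are $bd(S)$ and $int(S)$. For intervals, $I_1<I_2$ means that every point of $I_1$ is smaller than every point of $I_2$.

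Let $x$ be a curve on a compact interval $I$. A point $t\in I$ is a *switching time* of $x$ for a set $S$ if every neighborhood of $t$ in $I$ contains both a time with $x\in S$ and a time with $x\notin S$. A switching time for a finite partition is a switching time for one of its pieces.

We fix an o-minimal structure on the real field and call its sets *definable* [4, 5]. Thus semialgebraic sets are definable, first-order formulas in definable sets yield definable sets, and a definable subset of $\mathbb R$ is a finite union of points and intervals. A map is definable if its graph is. A family $(S_p)$ is definable if its parameter set and $\{(p,x):x\in S_p\}$ are.

The semialgebraic sets form such a structure. So does $\mathbb R_{\rm an,exp}$, which contains the exponential function and all analytic functions restricted to compact boxes, and hence the exponential and power cones. We use two standard facts: the boundary of a definable set is nowhere dense, and a definable map on $\mathbb R^d$ is $C^1$ on a dense open set.

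A *$\Lambda$-graph* in $\mathbb R^d$ is a set that has the form $\{x:x_1=\varphi(x_2,\dots,x_d)\}$ in some orthonormal coordinates, where $\varphi:\mathbb R^{d-1}\to\mathbb R$ is $\Lambda$-Lipschitz. For $d=1$ it is a point. In a definable family of $\Lambda$-graphs, both the coordinates and $\varphi$ depend definably on the parameter.

**Lemma 2.1.** *Let $(Z_p)$ be a definable family of nowhere dense subsets of $\mathbb B^d$. There are a constant $\Lambda$ and finitely many definable families $(\Gamma_p^1),\dots,(\Gamma_p^r)$ of $\Lambda$-graphs such that $Z_p\subset\bigcup_i\Gamma^i_p$ for all $p$.*

*Proof.* We use the L-regular decomposition theorem with parameters [10, Sec. 1]; see also [9, 15]. It splits $(Z_p)$ into finitely many definable families whose nonempty members are L-regular cells in suitable orthonormal coordinates, with a uniform constant. On such a cell of dimension less than $d$, one coordinate is a definable function $\varphi$ of the others, with a Lipschitz constant $\Lambda$ independent of $p$. McShane's formula [11], $z\mapsto\inf_v\{\varphi(v)+\Lambda\|z-v\|\}$, extends $\varphi$ definably to $\mathbb R^{d-1}$ with the same constant. For an empty member take $\varphi=0$. □

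We say that $E$ is *compatible* with $S$ if $E\subset S$ or $E\cap S=\emptyset$.

**Lemma 2.2.** *For a definable family $(S_p)$ in $\mathbb R^d$, there are a constant $\Lambda$ and finitely many definable families $(\Gamma^i_p)$ of $\Lambda$-graphs such that a connected subset of $\mathbb B^d$ compatible with every $\Gamma_p^i$ is compatible with $S_p$.*

*Proof.* We suppress $p$ and use induction on $d$, the case $d=0$ being trivial. Cover $bd(S)\cap\mathbb B^d$ by graphs as in Lemma 2.1. For each such graph $\Gamma$, let $\pi$ be the projection onto its base $\mathbb R^{d-1}$. Apply the induction hypothesis to $\pi(S\cap\Gamma)$, and add to the list the inverse images under $\pi$ of the resulting graphs. These are again Lipschitz graphs.

Let $E\subset\mathbb B^d$ be connected and compatible with the list. If $E$ misses all the covering graphs, it misses $bd(S)$ and is compatible with $S$. Otherwise $E$ lies in a covering graph $\Gamma$. Then $\pi(E)$ is compatible with $\pi(S\cap\Gamma)$, and $\pi$ is injective on $\Gamma$. The assertion follows. □

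We need the following semialgebraic facts [1].

* A nowhere dense semialgebraic set lies in the zero set of a nonzero polynomial.
* A point in the closure of a semialgebraic set is the value at $0$ of a semialgebraic curve that is analytic at $0$ and lies in the set for small $t>0$ (curve selection).
* A bounded semialgebraic function of small $t>0$ has a convergent Puiseux expansion.

**Lemma 2.3.** *Let $M$ have the GUS property over $K$.*

(1) *$\Phi$ is continuous and positively homogeneous.*

(2) *Suppose $K$ is semialgebraic. The set $\Omega$ of points near which $\Phi$ is $C^1$ is a dense open semialgebraic cone. If $\Phi'$ is bounded on a dense subset of $\Omega$, then $\Phi$ is Lipschitz.*

*Proof.* (1). Homogeneity follows from uniqueness. If $q_i$ were bounded and $\|\Phi(q_i)\|\to\infty$, a limit point of $\Phi(q_i)/\|\Phi(q_i)\|$ would be a nonzero solution for $q=0$. So $\Phi$ is locally bounded. Its graph is closed, hence it is continuous.

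(2). The first assertion holds because $\Phi$ is semialgebraic and homogeneous. For the second, $\Phi'$ is bounded on $\Omega$ by continuity. Take a nonzero polynomial vanishing outside $\Omega$. A segment starting at a point where this polynomial is nonzero lies in $\Omega$ except for finitely many points. This gives a uniform Lipschitz estimate for a dense set of pairs, and so for all pairs. □

For a GUS matrix, a *trajectory* of (1.2) is a $C^1$ solution of $\dot x=Ax+B\Phi(Cx)$, together with $u=\Phi(Cx)$ and $w=Cx+Mu$.

Finally, let $n\ge2$, $J_n=diag(1,-1,\dots,-1)$, $M_s=M-sJ_n$ and $e=(1,0,\dots,0)^T$. The cone $\mathcal K^n$ is self-dual. Two nonzero vectors $u,w\in\mathcal K^n$ are orthogonal exactly when $u\in bd(\mathcal K^n)$ and $w=sJ_nu$ with $s>0$. The *mode* of $(u,w)$ over $\mathcal K^n$ records, for each of the two vectors, whether it is zero, a nonzero boundary point or an interior point.

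**Lemma 2.4** (Yang and Yuan [20, Thms. 3.1 and 4.1])**.** *If $M$ has the GUS property over $\mathcal K^n$, then $M$ is nonsingular, (1.3) holds, and there is $\tau>0$ such that:*

(1) *$M_s$ is nonsingular for $s\ge0$, $s\ne\tau$.*

(2) *The kernel of $M_\tau$ is spanned by a vector in $int(\mathcal K^n)$, and its range is $\theta^\perp$ for some $\theta\in int(\mathcal K^n)$.*

(3) *For $0\ne\xi\in\mathcal K^n$, we have $M_s^{-1}M\xi\in int(\mathcal K^n)$ if $0<s<\tau$, and $-M_s^{-1}\xi\in int(\mathcal K^n)$ if $s>\tau$.*

## 3 Sufficient Conditions

In the next two lemmas, **$f:\mathbb R^m\to\mathbb R^m$ is definable and $1$-Lipschitz**, and $x$ is any solution of $\dot x=f(x)$ on a compact interval with values in $\mathbb B^m$. All definable objects may depend definably on a parameter, which we suppress. A *constant* is independent of this parameter and of $x$.

A *flag of length $k$*, where $1\le k\le m$, consists of orthonormal coordinates and sets

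$$\Gamma_j=\{x:x_j=\varphi_j(x_{j+1},\dots,x_m)\},\qquad j=1,\dots,k,$$

where the $\varphi_j$ are definable and $\Lambda$-Lipschitz for a constant $\Lambda\geq1$. We write $x=(\bar x,z)\in\mathbb R^k\times\mathbb R^{m-k}$. A compact time interval $I$ *visits* the flag if $x(I)$ meets each $\Gamma_j$. The meeting times may differ for different $j$.

**Lemma 3.1.** *For every flag of length $k$, there are a constant $\delta>0$ and a definable nowhere dense set $Z\subset\mathbb R^{m-k}$, empty if $k=m$, with the following property. Suppose that $I_1<I_2<I_3$ visit the flag, that their convex hull has length at most $\delta$, and that $z(t)\notin Z$ on this hull. Then $x(I_2)\subset\Gamma_1$.*

*Proof.* The intersection $\bigcap_j\Gamma_j$ is the graph $\{\bar x=\psi(z)\}$, where

$$\psi_k(z)=\varphi_k(z),\qquad \psi_j(z)=\varphi_j(\psi_{j+1}(z),\dots,\psi_k(z),z)\quad(j<k).$$

The map $\psi$ is definable, and its Lipschitz constant is bounded in terms of $m$ and $\Lambda$. Put $\lambda=8\Lambda+1$, $W=diag(\lambda,\lambda^2,\dots,\lambda^k)$ and

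$$y=W(\bar x-\psi(z)).$$

If $x\in\Gamma_j$, then $|x_j-\psi_j(z)|\le\Lambda\sum_{j<i\le k}|x_i-\psi_i(z)|$. Since $\Lambda\sum_{l\ge1}\lambda^{-l}=1/8$, we obtain

$$x\in\Gamma_j\ \Longrightarrow\ |y_j|\le\tfrac18\|y\|_\infty. \tag{3.1}$$

Split $f=(\bar f,g)$ according to $x=(\bar x,z)$. Let $U$ be the dense open set of points near which $\psi$ is $C^1$. On $U$ define

$$V(z)=W\big[\bar f(\psi(z),z)-\psi'(z)\,g(\psi(z),z)\big].$$

The $2k$ definable sets

$$U_{j,\sigma}=\{z\in U:\sigma V_j(z)=\|V(z)\|_\infty\},\qquad 1\le j\le k,\quad\sigma=\pm1,$$

cover $U$. Let $Z$ be the union of their boundaries and the complement of $U$. It is definable and nowhere dense. If $k=m$, the space of $z$ is a single point, $V=Wf(\psi)$ and $Z=\emptyset$.

Now let $I_1,I_2,I_3$ be as in the statement. By connectedness, $z(t)$ stays in one set $U_{j,\sigma}$ on their hull. There $y$ is $C^1$ and $\dot y=W[\bar f(x)-\psi'(z)g(x)]$. The Lipschitz property of $f$ and the bound on $\psi'$ give

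$$\|\dot y-V(z)\|_\infty\le c\|y\|_\infty \tag{3.2}$$

with a constant $c>0$ depending only on $m$ and $\Lambda$. We take $\delta=1/(8c)$.

Choose $t_1\in I_1$ and $t_3\in I_3$ with $x(t_1),x(t_3)\in\Gamma_j$, for the index $j$ just found, and set

$$H=\max_{t\in[t_1,t_3]}\|y(t)\|_\infty,\qquad a=\int_{t_1}^{t_3}\|V(z(t))\|_\infty\,dt .$$

By (3.1) at the two endpoints and (3.2),

$$a=\sigma\int_{t_1}^{t_3}V_j(z(t))\,dt\le|y_j(t_3)|+|y_j(t_1)|+c\delta H\le\tfrac38H .$$

On the other hand, $[t_1,t_3]$ contains $I_2$, which visits the flag. By (3.1), each component of $y$ has absolute value at most $H/8$ at some time in $I_2$. Integrating (3.2) from that time yields

$$H\le\tfrac18H+a+c\delta H\le\tfrac58H.$$

Hence $H=0$, and $x(I_2)\subset\bigcap_i\Gamma_i\subset\Gamma_1$. □

The next lemma removes the hypothesis on $Z$.

**Lemma 3.2.** *For every flag there are constants $N$ and $\delta>0$ with the following property. If $I_1<\dots<I_N$ visit the flag and their convex hull has length at most $\delta$, then $x(I_i)\subset\Gamma_1$ for some $i$.*

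*Proof.* We use downward induction on the length $k$. For $k=m$, Lemma 3.1 gives the assertion with $N=3$.

Let $k<m$, and let $Z$ be as in Lemma 3.1. By Lemma 2.1, $Z\cap\mathbb B^{m-k}$ is covered by a constant number $r$ of Lipschitz graphs $G_1,\dots,G_r$. For each $l$, the sets

$$\Gamma_1,\ \dots,\ \Gamma_k,\ \mathbb R^k\times G_l$$

form a flag of length $k+1$. Indeed, an orthogonal change of the coordinates $z$ preserves the form and the Lipschitz constants of $\Gamma_1,\dots,\Gamma_k$. Let $N'$ and $\delta$ be valid for all these $r$ flags, with $\delta$ also valid for Lemma 3.1. Put $N=3(rN'+1)$.

Group $I_1,\dots,I_N$ into consecutive triples. The convex hulls of the triples are $rN'+1$ disjoint intervals. If $z(t)$ avoids $Z$ on one of them, Lemma 3.1 finishes the proof. Otherwise each hull visits one of the $r$ longer flags, so at least $N'$ hulls visit the same one. By the induction hypothesis, $x$ stays in $\Gamma_1$ on one of these hulls, and therefore on one of the $I_i$. □

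We can now prove the main theorem.

**Theorem 3.1.** *Let $(f_p)$ be a definable family of maps $\mathbb R^m\to\mathbb R^m$, and let $(S_p)$ be a definable family of subsets of $\mathbb R^m$. There is a number $N$, depending only on the two families, such that whenever $f_p$ is $L$-Lipschitz, every solution of $\dot x=f_p(x)$ on $[0,T]$ has at most*

$$N(1+LT)$$

*switching times for $S_p$.*

*Proof.* We may assume $L>0$, since the case $L=0$ follows by letting $L\downarrow0$. Take $R>\max_t\|x(t)\|$. The curve $x(t/L)/R$ lies in $\mathbb B^m$ and solves, on $[0,LT]$, the equation with the $1$-Lipschitz field $f_p(R\,\cdot)/(LR)$. These fields and the sets $S_p/R$ form definable families, indexed by the triples $(p,L,R)$ with $L,R>0$ for which $f_p$ is $L$-Lipschitz. It therefore suffices to treat $L=1$ and solutions in $\mathbb B^m$.

By Lemma 2.2, a switching time for $S_p$ is a switching time for one of a fixed number of Lipschitz graphs. Let $\Gamma$ be one of them. View it as a flag of length one, and let $N_0,\delta$ be given by Lemma 3.2.

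Restrict $x$ to a compact interval of length at most $\delta$, and suppose that it has $N_0$ switching times for $\Gamma$ there. Surround them by disjoint compact intervals that are relative neighborhoods. Each of these intervals contains a time with $x\in\Gamma$ and a time with $x\notin\Gamma$. This contradicts Lemma 3.2, so the restriction has at most $N_0-1$ switching times.

Divide $[0,T]$ into at most $1+T/\delta$ such intervals. Counting the division points as well, we find at most $N_0(1+T/\delta)$ switching times for $\Gamma$. Summing over the graphs completes the proof. □

**Theorem 3.2.** *Let $K\subset\mathbb R^n$ be a definable closed convex cone, and let $\mathcal P$ be a finite definable partition of $\mathbb R^m\times\mathbb R^n\times\mathbb R^n$. There is a number $N$, depending only on $K$, $m$ and $\mathcal P$, with the following property. If $M$ has the GUS property and $\Phi$ is $\ell$-Lipschitz, then for all $A,B,C$, every trajectory $(x,u,w)$ of (1.2) on $[0,T]$ has at most*

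$$N\big(1+(\|A\|+\ell\|B\|\|C\|)\,T\big) \tag{3.3}$$

*switching times for $\mathcal P$.*

*Proof.* The GUS property is a first-order condition on $M$. So the fields $Ax+B\Phi(Cx)$ form a definable family with parameter $p=(A,B,C,M)$. So do the inverse images of each piece of $\mathcal P$ under $x\mapsto(x,\Phi(Cx),Cx+M\Phi(Cx))$. Apply Theorem 3.1 to each piece. □

**Remark 3.1.** If $v^TMv\ge\alpha\|v\|^2$ for all $v$, with $\alpha>0$, it is classical that $M$ has the GUS property and that one can take $\ell=1/\alpha$. So Theorem 3.2 covers all positive definite matrices, symmetric or not, over all products of second-order, semidefinite, exponential and power cones. The linear growth in (3.3) cannot be improved: take $K=\mathbb R_+$, $M=1$, $B=0$, $Cx=x_1$, and let $A$ generate a plane rotation.

**Corollary 3.1.** *Let $K$ be semialgebraic, let $M$ have the GUS property, and let $\Phi$ be $\ell$-Lipschitz. Then every trajectory is real analytic on $(0,T)$ outside a finite set, whose size has a bound of the form (3.3) with $N=N(K,m)$.*

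*Proof.* Partition the domain of $(p,x)\mapsto\Phi(Cx)$ into finitely many semialgebraic analytic submanifolds on which this map is analytic [1]. Theorem 3.1 bounds the number of switching times of $(p,x(t))$ for this partition. Near any other time the curve stays in one submanifold, from which the map extends locally to an analytic map of the ambient space. So $x$ locally solves an analytic differential equation, and $x,u,w$ are analytic. □

The theorem also gives a conic counterpart of the non-Zeno theorem of Pang and Shen [14]. Consider

$$\dot x=F(t,x,u),\qquad 0\in G(t,x,u)+N_X(u), \tag{3.4}$$

where $N_X$ is the normal cone map of a closed convex set $X$. The inclusion is *strongly regular* at a solution $(t_0,x_0,u_0)$ if the inverse of

$$u\mapsto G(t_0,x_0,u_0)+G_u(t_0,x_0,u_0)(u-u_0)+N_X(u)$$

has a single-valued Lipschitz localization around $(0,u_0)$.

**Corollary 3.2.** *Let $X,F,G$ be definable, with $F$ locally Lipschitz and $G$ of class $C^1$. Let $(x,u)$ be a continuous solution of (3.4) on $[0,T]$ along which the inclusion is strongly regular. Then $(t,x(t),u(t))$ has finitely many switching times for every finite definable partition.*

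*Proof.* Fix $t_0$. By Robinson's theorem [16], for $(t,x)$ in a small closed ball around $(t_0,x(t_0))$, the inclusion has exactly one solution $\upsilon(t,x)$ in a fixed ball around $u(t_0)$, and $\upsilon$ is Lipschitz. The map $\upsilon$ is definable, and $u(t)=\upsilon(t,x(t))$ near $t_0$. Extend the field $(1,F(t,x,\upsilon(t,x)))$ to the whole space by composing with the projection onto the first ball. Theorem 3.1 gives finitely many switching times near $t_0$, and $[0,T]$ is compact. □

Since this proof is local, it also applies to all real analytic $F$ and $G$ when $X$ and the partition are definable in $\mathbb R_{\rm an,exp}$.

## 4 Necessary Conditions

Throughout this section, **$M$ has the GUS property**. We build systems from the following observation. Let $\pi$ be a polynomial curve in $\mathbb R^n$, let $r$ be a real polynomial, and let $b,b_1,b_2\in\mathbb R^n$. Then the scalar equation

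$$y^{(k)}=r(t)+b_1^Tu+b_2^Tw,\qquad u=\Phi(\pi(t)+yb),\quad w=\pi(t)+yb+Mu, \tag{4.1}$$

is a system (1.2) with state $x=(1,t,\dots,t^d,y,\dots,y^{(k-1)})$, for $d$ large enough.

**Lemma 4.1.** *Let $K$ be semialgebraic, and suppose $\Phi$ is not Lipschitz. There are a polynomial curve $\pi$, vectors $b,b_1$, and integers $k\ge3$, $\nu\ge1$, such that $h(t,y)=b_1^T\Phi(\pi(t)+yb)$ has the following properties for small $t>0$:*

(1) *$h(t,0)$ is given by a convergent power series in $t$.*

(2) *For $|y|\le t^\nu$, $h$ is $C^1$ in $y$, and $t^k\,\partial_yh(t,y)=1+O(t)$ uniformly in $y$.*

*Proof.* By Lemma 2.3, some $g=\pm\partial_j\Phi_i$ is unbounded above on $\Omega$. By homogeneity it is unbounded above on $\Omega\cap\mathbb B^n$. Apply curve selection to

$$\{(q,1/g(q)):q\in\Omega\cap\mathbb B^n,\ g(q)>0\}$$

at a limit point whose last coordinate is zero. We get an analytic semialgebraic curve $q(t)$, lying in $\Omega$ for small $t>0$, with $g(q(t))=\kappa t^{-k}(1+O(t))$ for some $\kappa>0$ and an integer $k\ge1$.

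Consider the radii $\varrho\le1$ such that the ball of radius $\varrho$ about $q(t)$ lies in $\Omega$ and $|g-g(q(t))|\le1$ on it. Their supremum is a positive semialgebraic function of $t$. So it exceeds $2t^\nu$ for some integer $\nu\geq1$ and all small $t>0$.

Let $\pi$ be the Taylor polynomial of $q$ of degree $\nu$. With $e_i$ denoting the coordinate vectors, put $b=e_j$ and $b_1=\pm e_i/\kappa$. Then (2) holds. Finally, $h(t,0)$ is bounded and semialgebraic. Replacing $t$ by $t^d$, for a suitable integer $d\ge3$, gives (1) and preserves (2) with the exponents $dk$ and $d\nu$. □

**Lemma 4.2.** *Let $K$ be semialgebraic, and suppose $\Phi$ is not Lipschitz. Then some system (1.2) has two different trajectories with the same initial state. Along one of them, a coordinate of $x$ changes sign infinitely often as $t\downarrow0$.*

*Proof.* Take $h,k,\nu$ from Lemma 4.1 and put $\chi(s)=s(s-1)\cdots(s-k+1)-\gamma$. As $\gamma\to-\infty$, this polynomial has a root $s_0=|\gamma|^{1/k}(\zeta+o(1))$, where $\zeta$ is the $k$th root of $-1$ with least positive argument. Since $k\ge3$, we can fix $\gamma$ so that $s_0$ is not real and $\sigma:=\operatorname{Re}s_0>\max\{k,\nu\}$.

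Choose $\beta\in(0,1)$ such that no root of $\chi$ has real part $\sigma+\beta$. Choose a polynomial $r$ with $h(t,0)-r(t)=O(t^{\sigma+1})$. The equation

$$y^{(k)}=\gamma\,(h(t,y)-r(t)) \tag{4.2}$$

has the form (4.1). With $\mathcal D=t\,d/dt$, it reads, for $t>0$,

$$\chi(\mathcal D)y=R(t,y),\qquad R(t,y):=\gamma\big[t^k(h(t,y)-r(t))-y\big].$$

For some $c$ and all small $t$, we have $|R(t,0)|\le ct^{\sigma+1}$, and $|\partial_yR|\le ct$ when $|y|\le t^\nu$.

Let $\mathcal X$ be the Banach space of continuous complex functions on $(0,\epsilon]$ with finite norm $\sup_t t^{-\sigma-\beta}|v(t)|$. For a root $s$ of $\chi$, define

$$(G_sv)(t)=t^s\int_{t_*}^t\eta^{-s-1}v(\eta)\,d\eta,$$

where $t_*=0$ if $\operatorname{Re}s<\sigma+\beta$ and $t_*=\epsilon$ otherwise. Then $(\mathcal D-s)G_sv=v$ and $\|G_s\|\le1/|\sigma+\beta-\operatorname{Re}s|$. The product $G$ of these operators, over all roots with multiplicity, is a right inverse of $\chi(\mathcal D)$. Its norm is bounded independently of $\epsilon$, and $\mathcal D^jGv\in\mathcal X$ for $j\le k$.

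For $\vartheta\in\{0,1\}$, consider the map

$$v\mapsto\operatorname{Re}\,G\big[R(t,\vartheta\operatorname{Re}t^{s_0}+v)\big]$$

on the real functions in the unit ball of $\mathcal X$. For small $\epsilon$, the second argument of $R$ is bounded by $2t^\sigma\le t^\nu$. The values of the map have norm $O(\epsilon^{1-\beta})$, and its Lipschitz constant is $O(\epsilon)$. So it has a fixed point $v_\vartheta$ when $\epsilon$ is small.

As $\chi$ is real, $y_\vartheta=\vartheta\operatorname{Re}t^{s_0}+v_\vartheta$ solves (4.2) on $(0,\epsilon]$. Moreover $y_\vartheta^{(j)}=O(t^{\sigma-j})$ for $j\le k$. Thus both functions extend to solutions on $[0,\epsilon]$ with zero initial data. Finally,

$$y_0=O(t^{\sigma+\beta}),\qquad y_1=t^\sigma\big[\cos(\operatorname{Im}s_0\,\log t)+O(t^\beta)\big],$$

which proves both assertions. □

Lemma 4.2 produces oscillation of a state coordinate. Over $\mathcal K^n$ we can make the mode itself oscillate. The first step shows that equality in (1.3) creates a one-sided response of infinite slope.

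**Lemma 4.3.** *Let $K=\mathcal K^n$, and suppose that $\xi^TM\xi=0$ for a nonzero $\xi\in bd(\mathcal K^n)$. Put $\rho(y)=e^T\Phi(J_n\xi-ye)$. Then $\rho(y)=0$ for $y\le0$ and $\rho(y)>0$ for $y>0$. Moreover, $\rho(y)\sim cy^\alpha$ as $y\downarrow0$, for some $c>0$ and $0<\alpha<1$.*

*Proof.* Let $u(y)=\Phi(J_n\xi-ye)$ and $w(y)=Mu(y)+J_n\xi-ye$. We have $u(y)=0$ exactly when $J_n\xi-ye\in\mathcal K^n$, that is, when $y\le0$. This gives the sign of $\rho$. Since $\rho$ is continuous and semialgebraic, $\rho(y)\sim cy^\alpha$ with $c,\alpha>0$.

Suppose $\alpha\ge1$. As $\|u\|\le\sqrt2\,\rho$, we have $u(y)/y\to v\in\mathcal K^n$ along a sequence $y\downarrow0$. From $u^Tw=0$ and $w\to J_n\xi$ we get $v^TJ_n\xi=0$, so $v$ is a multiple of $\xi$. Then

$$0\le\xi^Tw(y)/y\longrightarrow\xi^TMv-\xi^Te=-\xi^Te<0,$$

a contradiction. □

**Lemma 4.4.** *Let $\rho\ge0$ be continuous, with $\rho(y)=0$ for $y\le0$ and $\rho(y)\sim cy^\alpha$ as $y\downarrow0$, where $c>0$ and $0<\alpha<1$. Put $\mu=3/(1-\alpha)$, and let $a>\mu-3$ be an integer. Then*

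$$y'''=t^a-\rho(y) \tag{4.3}$$

*has a solution on some $[0,\epsilon]$, with zero initial data, such that every interval $(0,\delta]$ contains both a time with $y>0$ and a time with $y\le0$.*

*Proof.* Define $\eta>0$ by $(1+\eta)^{a+2}=\sqrt2$, and put

$$\kappa=\frac{(\eta/(1+\eta))^{a+2}}{(a+2)(a+3)}.$$

Let $t>0$ be a zero of a solution of (4.3). We call it

* an *impact* if $y''(t)\ge0$ and $y'(t)\ge\kappa t^{a+2}$;
* a *take-off* if $y''(t)\le0$ and $-y'(t)\ge\kappa t^{a+2}/\sqrt2$.

*Step 1. The first zero after a take-off, if there is one, is an impact.*

Let $t_1$ be the take-off and $t_2=t_1+\Delta$ the next zero. Put $v_1=-y'(t_1)$, $v_2=y'(t_2)$ and $g(s)=(t_1+s)^a$. Between the two zeros, $y<0$ and $y'''=t^a$. So $y''$ increases there. It is positive somewhere, since $y'(t_1)<0\le y'(t_2)$. Hence $y''(t_2)>0$.

Integration by parts, and Taylor's formula with $y''(t_1)\le0$, give respectively

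$$v_2-v_1=\frac1\Delta\int_0^\Delta s(\Delta-s)g(s)\,ds,\qquad v_1\le\frac1{2\Delta}\int_0^\Delta(\Delta-s)^2g(s)\,ds .$$

The first right-hand side minus the second equals $\frac1{2\Delta}\int_0^\Delta s(\Delta-s)^2g'(s)\,ds\ge0$. Using also $g(s)\ge s^a$, we obtain

$$v_2\ge2v_1,\qquad v_2\ge\frac{\Delta^{a+2}}{(a+2)(a+3)}.$$

If $t_2\le(1+\eta)t_1$, the first inequality gives $v_2\ge\kappa t_2^{a+2}$. Otherwise $\Delta\ge\eta t_2/(1+\eta)$, and the second gives the same conclusion.

*Step 2. Let $y_i$ be solutions on $[t_i,\epsilon]$ with impacts at $t_i\to0$, and suppose that $y_i'(t_i)\to0$ and $y_i''(t_i)\to0$. Then, along a subsequence, $y_i$ has a take-off $t_i'>t_i$ with $t_i'\to0$.*

Put

$$r_i=\max\{y_i'(t_i)^{1/(\mu-1)},\ y_i''(t_i)^{1/(\mu-2)}\},\qquad Y_i(s)=r_i^{-\mu}y_i(t_i+r_is).$$

Then $0<r_i\to0$, $\max\{Y_i'(0),Y_i''(0)\}=1$, and

$$Y_i'''=r_i^{3-\mu}(t_i+r_is)^a-r_i^{3-\mu}\rho(r_i^\mu Y_i).$$

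We have $\kappa t_i^{a+2}\le r_i^{\mu-1}$, and both $a$ and $a(\mu-1)/(a+2)$ exceed $\mu-3$. So the first term tends to zero uniformly for bounded $s$. Since $\mu\alpha=\mu-3$, the function $r_i^{3-\mu}\rho(r_i^\mu Y)$ tends to $cY_+^\alpha$ uniformly for $Y$ bounded above, where $Y_+=\max\{Y,0\}$.

As $\rho\ge0$, the $Y_i$ are bounded above on bounded intervals. Consequently the $Y_i'''$ are bounded there. A subsequence converges in $C^2$ on bounded intervals to a solution of

$$Y'''=-cY_+^\alpha,\qquad Y(0)=0,$$

where $Y'(0)$ and $Y''(0)$ are nonnegative and not both zero.

Thus $Y$ is initially positive. It cannot stay positive. If it did, the decreasing function $Y''$ would have to stay nonnegative. Then $Y$ would be nondecreasing, and the equation would force $Y''\to-\infty$.

Let $s_*$ be the first positive zero of $Y$. On $[0,s_*]$ the function $Y''$ strictly decreases, and it is nonpositive at an interior maximum of $Y$. So $Y''(s_*)<0$. Also

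$$\big(\tfrac12Y'^2-YY''\big)'=cY^{1+\alpha}>0\quad\text{on }(0,s_*),$$

which gives $-Y'(s_*)>Y'(0)\ge0$.

Hence, for large $i$, $Y_i$ has a zero $s_i\to s_*$. At $t_i'=t_i+r_is_i\to0$ we have $y_i''(t_i')<0$ and

$$-y_i'(t_i')\ge\max\{\kappa t_i^{a+2},\ c_1r_i^{\mu-1}\}$$

for a fixed $c_1>0$. If $t_i'\le(1+\eta)t_i$, the first bound makes $t_i'$ a take-off. Otherwise $t_i'=O(r_i)$. Since $a+2>\mu-1$, the second bound then does so for large $i$.

*Step 3. Construction of the solution.*

Take $\tau_i\downarrow0$ and solutions $y_i$ with data $(y,y',y'')=(0,\kappa\tau_i^{a+2},0)$ at $\tau_i$. By Peano's theorem they exist on $[\tau_i,\epsilon]$ for a common $\epsilon>0$, with uniformly bounded third derivatives. A subsequence converges, in $C^2$ on compact subsets of $(0,\epsilon]$, to a solution $y$ with zero data at $0$.

This solution cannot be nonpositive on an interval $(0,\delta]$, for then $y'''=t^a$ would make it positive. Suppose it is positive on $(0,\delta]$. The impacts of $y_i$ in $[\tau_i,\delta]$ form a nonempty closed set. Let $t_i$ be the last one. Since $y_i(t_i)=0$, we have $t_i\to0$. The bound on $y_i'''$ then gives $y_i'(t_i),y_i''(t_i)\to0$.

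By Step 2, for arbitrarily large $i$ there is a take-off in $(t_i,\delta)$. Since $y_i(\delta)>0$, a further zero follows before $\delta$. The first such zero is an impact by Step 1. This contradicts the choice of $t_i$. □

## 5 Sufficient and Necessary Conditions

We begin with general cones. Below, "every system" means (1.2) with the given $M$ and $K$, and arbitrary $m,A,B,C$.

**Theorem 5.1.** *Let $M$ have the GUS property over a semialgebraic closed convex cone $K$. The following statements are equivalent:*

(i) *$\Phi$ is Lipschitz.*

(ii) *In every system, the initial state determines the trajectory.*

(iii) *In every system, each coordinate of $x$ changes sign only finitely often along a trajectory on $[0,T]$.*

(iv) *For every system and every finite semialgebraic partition, there is $N$ such that all trajectories on $[0,T]$ have at most $N(1+T)$ switching times, for every $T$.*

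*Proof.* Statement (i) implies (ii) by the Picard–Lindelöf theorem, and (iv) by Theorem 3.2. Clearly (iv) implies (iii). By Lemma 4.2, each of (ii) and (iii) implies (i). □

For the second-order cone, the cone inclusions of [20] turn (i) into a matrix condition.

**Lemma 5.1.** *If $M$ has the GUS property over $\mathcal K^n$ and both inequalities in (1.3) are strict for $\xi\ne0$, then $\Phi$ is Lipschitz.*

*Proof.* The map $\Phi$ is zero on $\mathcal K^n$ and equals $-M^{-1}q$ on $-M\mathcal K^n$. Take $q\in\Omega$ outside these two cones. Then $\xi=\Phi(q)$ is a nonzero boundary vector, and $M_s\xi=-q$ with $s=\|M\xi+q\|/\|\xi\|>0$.

Let $P_\xi$ be the orthogonal projector onto $(J_n\xi)^\perp$. Differentiate $\xi^TJ_n\xi=0$ and $M_s\xi=-q$ in a direction $d$. For $v=\Phi'(q)d$ we get

$$v\perp J_n\xi,\qquad P_\xi M_sv=-P_\xi d .$$

By Lemma 2.3, it suffices to bound $\|P_\xi M_sv\|$ away from zero over all $s>0$ and all unit vectors $\xi\in bd(\mathcal K^n)$ and $v\perp J_n\xi$. If this is impossible, there is a sequence $(s_i,\xi_i,v_i)\to(s,\xi,v)$, with $s\in[0,\infty]$, along which this norm tends to zero.

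Suppose $s=\infty$. Division by $s_i$ gives $P_\xi J_nv=0$, so $v=\pm\xi$. Since $P_{\xi_i}\xi_i=\xi_i$, we also have

$$\xi_i^TMv_i=\xi_i^TP_{\xi_i}M_{s_i}v_i\to0.$$

Hence $\xi^TM\xi=0$, contrary to the assumption.

Suppose $s<\infty$. Put $\zeta=J_n\xi\in bd(\mathcal K^n)$. Then $\zeta^Tv=0$ and $M_sv=\beta\zeta$ for some $\beta$. If $s=\tau$, Lemma 2.4 (2) gives $\beta=0$, because $\theta^T\zeta>0$. Then $v$ or $-v$ lies in $int(\mathcal K^n)$, contradicting $\zeta^Tv=0$.

If $s\ne\tau$, then $\beta\ne0$ and $\zeta^TM_s^{-1}\zeta=0$. For $s=0$ this contradicts the assumption. For $0<s<\tau$, Lemma 2.4 (3) gives

$$0<\zeta^TM_s^{-1}M\xi=s\,\zeta^TM_s^{-1}\zeta,$$

and for $s>\tau$ it gives $\zeta^TM_s^{-1}\zeta<0$. Both are contradictions. □

**Theorem 5.2.** *Let $M$ have the GUS property over $\mathcal K^n$, $n\ge2$. The following statements are equivalent:*

(i) *$\xi^TM\xi>0$ and $\xi^TM^{-1}\xi>0$ for all nonzero $\xi\in bd(\mathcal K^n)$.*

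(ii) *$\Phi$ is Lipschitz.*

(iii) *In every system, the initial state determines the trajectory.*

(iv) *No system has a trajectory with infinitely many mode switches in finite time.*

(v) *For every system there is $N$ such that all trajectories on $[0,T]$ have at most $N(1+T)$ mode switches, for every $T$.*

*Proof.* Lemma 5.1 gives (i) $\Rightarrow$ (ii). Theorem 5.1 gives (ii) $\Leftrightarrow$ (iii) and (ii) $\Rightarrow$ (v). Clearly (v) $\Rightarrow$ (iv).

Suppose (i) fails. By (1.3), there is a nonzero $\xi\in bd(\mathcal K^n)$ with $\xi^TM\xi=0$ or $\xi^TM^{-1}\xi=0$.

In the first case, take $\rho$ from Lemma 4.3. Equation (4.3) becomes

$$y'''=t^a-e^Tu,\qquad u=\Phi(J_n\xi-ye),$$

which has the form (4.1). Here $u=0$ exactly when $y\le0$. So the solution of Lemma 4.4 has infinitely many mode switches near $t=0$.

In the second case, note that $(u,w)$ satisfies (1.1) for $(M,q)$ exactly when $(w,u)$ satisfies it for $(M^{-1},-M^{-1}q)$. Thus $M^{-1}$ has the GUS property, and Lemma 4.3 applies to it. The resulting equation is

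$$y'''=t^a-e^Tw,\qquad u=\Phi(q),\quad w=Mu+q,\quad q=-M(J_n\xi-ye).$$

It again has the form (4.1), and $w=0$ exactly when $y\le0$. In both cases (iv) fails. □

**Remark 5.1.** Condition (i) costs nothing beyond the GUS test. In [20, Remark 4.3], (1.3) is checked by minimizing two quadratic functions over a sphere. Condition (i) asks that both minimum values be positive.

**Example 5.1.** By [20, Example 4.1], the matrix

$$M=\begin{pmatrix}1/2&1/2&0\\-1/2&-1/2&1\\0&-1&-1/2\end{pmatrix}$$

has the GUS property over $\mathcal K^3$. Since $M+M^T=J_3$, we have $\xi^TM\xi=0$ on $bd(\mathcal K^3)$. By Theorem 5.2, some system with this matrix has a Zeno trajectory, and some system has two trajectories with the same initial state. So the theorem of Shen and Pang becomes false if "P-matrix" is replaced by "GUS matrix over $\mathcal K^3$".

**Example 5.2.** Let

$$M=\begin{pmatrix}2&0&0\\0&-1&2\\0&-2&-1\end{pmatrix},$$

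which is not positive semidefinite. Both $MJ_3$ and $M^TJ_3$ have the eigenvalues $2$ and $1\pm2i$, and $e$ is an eigenvector of each for the eigenvalue $2$. On $bd(\mathcal K^3)$,

$$\xi^TM\xi=\xi_1^2,\qquad \xi^TM^{-1}\xi=\tfrac3{10}\,\xi_1^2 .$$

By [20, Thm. 4.1], $M$ has the GUS property. By Theorem 5.2, every system with this matrix has unique trajectories and a uniform bound on its mode switches.

## 6 Conclusion

Lipschitz continuity and definability together bound the number of switches of a differential equation, uniformly in the initial state and linearly in time. This carries the non-Zeno theory of complementarity systems from the orthant to all definable cones, provided that the solution map is single-valued and Lipschitz. Over the second-order cone the GUS property alone is not enough, and the missing condition is precisely the strictness of the two boundary inequalities of Yang and Yuan.

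Two questions are left open. We have not estimated the constant $N$ in terms of the dimensions and the description of the cone. We have also not treated systems without the GUS property, such as those with $M=0$, whose vector fields may be discontinuous.
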